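\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qo}{Q^{\circ}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\LMO}{LMO}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Frank--Wolfe Method for Convex Problems\\ Smooth Relative to an Unknown Self-Concordant Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

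\begin{document}
\maketitle

\begin{abstract}
We study the Frank--Wolfe method for convex functions that are $L$-smooth relative to a $\nu$-self-concordant barrier, such as the Burg entropy. The compact feasible set lies in the closure of the domain of the barrier and may touch its boundary, so neither triangle scaling nor a bounded divergence is available. We propose a step size rule that may increase the objective and uses neither the barrier nor $L$ nor $\nu$. From a well-centered starting point it finds a point with duality gap at most $\eps$ in $O(\nu+L\nu^2/\eps)$ iterations, up to logarithmic factors. On the same class, exact line search and Armijo steps have worst-case error at least of order $N^{-1/2}$ after $N$ iterations, and the step $2/(k+2)$ at least of order $N^{-4/5}$. If the barrier and the constants are known, the logarithms can be removed from the leading term. With known constants, the rate is linear for functions that are smooth and strongly convex relative to a barrier of the feasible set, without an angle condition. For the Poisson inverse problem, quantum state tomography and the relative entropy of entanglement we obtain iteration bounds that are nearly linear in the dimension.
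\end{abstract}

\section{Introduction}

Relative smoothness \cite{bbt,lfn} allows first-order methods to treat objectives whose curvature is unbounded. Its two standard examples, the Poisson inverse problem and D-optimal design, are smooth relative to the Burg entropy $h(x)=-\sum_i\ln x_i$, which is a barrier. Vyguzov and Stonyakin \cite{vs} proposed a Frank--Wolfe method for relatively smooth problems and tested it on these two examples. Their theorem needs a bounded Bregman divergence with a triangle scaling exponent $\gamma>1$ in the sense of \cite{hrx}. The Burg entropy on a simplex has neither property: the divergence is infinite at every vertex. So it is natural to ask whether relative smoothness alone gives the Frank--Wolfe method a rate of order $1/k$ for such reference functions.

The closest known results are the following.
\begin{itemize}
\item With bounded divergence and triangle scaling, the rate $O(k^{1-\gamma})$ is proved in \cite{vs,vs2,tpt}. The steps are computed from the divergence.
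\item If the objective is \emph{itself} a $\theta$-logarithmically homogeneous self-concordant barrier, plus a convex term of variation $R$, Zhao and Freund \cite{zf} obtain a complexity with leading term $(\theta+R)^2/\eps$. This extends Khachiyan's analysis of D-optimal design \cite{kh}. The $O(1/k)$ rates in \cite{odor,dvu,cbp} concern Poisson or (generalized) self-concordant objectives, and their constants depend on the conditioning of the instance. A function that is smooth relative to a barrier need not be self-concordant, or even twice differentiable.
\item The Bregman gradient method with a barrier has the rate $O(\ln k/k)$, see \cite{lfn,dmt}. It needs the barrier and solves a nonlinear subproblem at each step.
\end{itemize}
For convex functions that are smooth relative to a self-concordant barrier, in the setting fixed below, we prove
\begin{itemize}
\item that one step size rule, which knows nothing about the barrier, gives the rate $O(\ln^2N/N)$ for the best iterate, or $O(\ln N/N)$ if $N$ is fixed in advance (Theorem~\ref{th:main});
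\item that the logarithm disappears if the barrier and the constants are known (Theorem~\ref{th:known});
\item a linear rate under relative strong convexity, if the constants are known and the solution is interior (Theorem~\ref{th:linear});
\item that exact line search, Armijo steps and the step $2/(k+2)$ are polynomially slower in the worst case (Theorem~\ref{th:lower}).
\end{itemize}
In Theorem~\ref{th:main} the barrier occurs only in the proof. The method therefore benefits from the best barrier for the problem, including one that cannot be computed efficiently.

The rule is an Armijo test with an additive slack. Such tests are known from \cite{lf,nesuniv}. Here the slack forces every step to be long in the metric of the barrier, and we show that many long steps must make progress. The use of the objective plus a barrier as a potential goes back to Karmarkar \cite{kar}. Inequality \eqref{eq:point} below is a version of the bound on the local norm of the Frank--Wolfe direction used in \cite{zf}, where the barrier is the objective.

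We use the following notation.
\begin{itemize}
\item $Q$ is a convex compact set in a finite-dimensional space, and $\LMO_Q(g)=\operatorname{argmin}_{s\in Q}\ip{g}{s}$.
\item $G(x)=\max_{s\in Q}\ip{\nabla f(x)}{x-s}$ is the Frank--Wolfe (duality) gap.
\item $V(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x}$ and $\|d\|_x=\ip{\nabla^2h(x)d}{d}^{1/2}$.
\item $t_+=\max\{t,0\}$ and $\ln_+t=(\ln t)_+$.
\end{itemize}

\begin{definition}
Let $\Omega$ be a relatively open convex set and $\nu\geq1$. A convex function $h\in C^3(\Omega)$ is a $\nu$-self-concordant barrier if it tends to $+\infty$ at the relative boundary of $\Omega$ and
\[
|D^3h(x)[d,d,d]|\leq2\|d\|_x^3,\qquad |\ip{\nabla h(x)}{d}|\leq\sqrt\nu\,\|d\|_x
\]
for all $x\in\Omega$ and all $d$ parallel to $\aff\Omega$. The Hessian may be degenerate.
\end{definition}

\noindent\textbf{Setting.} Throughout, $h$ is such a barrier, $Q\subseteq\cl\Omega$, and the starting point $x_0$ lies in $\Qo=Q\cap\Omega$. The function $f$ is convex and differentiable on $\Qo$. We put
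\[
f^*=\inf_{\Qo}f,\qquad H=h(x_0)-\inf_{\Qo}h,\qquad G_0=G(x_0).
\]
By convexity these numbers are finite, and $f(x)-f^*\leq G(x)$. We call $x_0$ well centered if $H=O(\nu)$ up to logarithmic factors; see Remark~\ref{rem:H}.

\begin{definition}
The function $f$ is $L$-smooth relative to $h$, where $L>0$, if
\begin{equation}\label{eq:rel}
f(y)\leq f(x)+\ip{\nabla f(x)}{y-x}+LV(y,x)\qquad\text{for all }x,y\in\Qo.
\end{equation}
\end{definition}

We need three standard properties of barriers, see \cite[Chapter~2]{nn} and \cite[Sections~5.1 and~5.3]{nesbook}. Let $\omega(t)=t-\ln(1+t)$, $\omega_*(t)=-t-\ln(1-t)$, $x\in\Omega$ and $r=\|d\|_x$.
\begin{itemize}
\item[(B1)] If $r<1$, then $x+d\in\Omega$ and $V(x+d,x)\leq\omega_*(r)$.
\item[(B2)] If $t\geq0$ and $x+td\in\Omega$, then $\|d\|_{x+td}\geq r/(1+tr)$ and $V(x+td,x)\geq\omega(tr)$.
\item[(B3)] $\ip{\nabla h(x)}{s-x}\leq\nu$ for all $s\in\cl\Omega$.
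\end{itemize}
Recall also that $\omega(t)\geq t^2/(2+2t)$ for $t\geq0$, and that $\sup_{t\geq0}\{at-\omega(t)\}=\omega_*(a)\leq a^2$ for $0\leq a\leq1/2$.

\section{Algorithm}

We keep the usual direction $d_k=s_k-x_k$, where $s_k\in\LMO_Q(\nabla f(x_k))$, and write
\[
G_k=G(x_k),\qquad g_k=\min_{j\leq k}G_j,\qquad \Delta_k=f(x_k)-f^*.
\]
Given a slack $\tau_k>0$, the step size $\alpha_k$ is the largest of the numbers $\frac12,\frac14,\frac18,\dots$ for which
\begin{equation}\label{eq:test}
f(x_k+\alpha_kd_k)\leq f(x_k)-\frac{\alpha_kG_k}{2}+\tau_k .
\end{equation}

\begin{algorithm}[!ht]
\caption{Frank--Wolfe algorithm with slack.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N$, $x_0\in\Qo$.
\FOR{$k=0,1,\ldots,N-1$}
\STATE Take $s_k\in\LMO_Q(\nabla f(x_k))$, $d_k=s_k-x_k$, $G_k=-\ip{\nabla f(x_k)}{d_k}$. If $G_k=0$, return $x_k$.
\STATE Choose $\tau_k>0$. The default choice is $\tau_k=g_k/(k+1)$.
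\STATE Set $\alpha_k=1/2$ and halve $\alpha_k$ until \eqref{eq:test} holds.
\STATE $x_{k+1}=x_k+\alpha_kd_k$.
\ENDFOR
\ENSURE the point $\hat x_N$ with the smallest gap among $x_0,\dots,x_{N-1}$.
\end{algorithmic}
\end{algorithm}

Line 4 terminates because $\tau_k>0$. The iterates stay in $\Qo$ because $\alpha_k<1$. Our main estimate uses relative smoothness only through the following condition: for all $x\in\Qo$ and $s\in\LMO_Q(\nabla f(x))$, with $d=s-x$ and $\rho=\|d\|_x+\nu$,
\begin{equation}\label{eq:S}
f(x+\alpha d)\leq f(x)-\frac{\alpha G(x)}2+L(\alpha\rho)^2\qquad\text{whenever }0\leq\alpha\rho\leq\frac14 .
\end{equation}
By (B1), inequality \eqref{eq:rel} implies \eqref{eq:S} with the same $L$. In Section~\ref{sec:examples} we will see that \eqref{eq:S} can hold with a much smaller constant.

We begin with two lemmas. The local norm of $d$ is not bounded. The first lemma shows that a step which is long in this norm must either have a large step size or decrease the barrier.

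\begin{lemma}\label{lem:length}
Let $x\in\Omega$, $s\in\cl\Omega$, $d=s-x$ and $0\leq\alpha\leq1/2$. Then
\[
\ln\bigl(1+\alpha(\|d\|_x+\nu)\bigr)\leq h(x)-h(x+\alpha d)+7\nu\alpha .
\]
\end{lemma}

\begin{proof}
Let $y\in\Omega$, $v=s-y$ and $a=\|v\|_y$. By (B3) we have $\ip{\nabla h(y+v/2)}{v}\leq2\nu$. By (B2),
\[
\ip{\nabla h(y+v/2)-\nabla h(y)}{v}=\int_0^{1/2}\|v\|_{y+tv}^2\,dt\geq\int_0^{1/2}\frac{a^2\,dt}{(1+ta)^2}=\frac{a^2}{2+a}\geq a-2 .
\]
Since $\nu\geq1$, it follows that
\begin{equation}\label{eq:point}
\|s-y\|_y+\ip{\nabla h(y)}{s-y}\leq4\nu\qquad\text{for all }y\in\Omega,\ s\in\cl\Omega .
\end{equation}
Now take $y=x+td$, so that $s-y=(1-t)d$, and put $r=\|d\|_x$. Using (B2) again, we get
\[
\frac r{1+tr}+\frac{d}{dt}h(x+td)\leq\frac{4\nu}{1-t}.
\]
Integration over $[0,\alpha]$ gives
\[
\ln(1+\alpha r)+h(x+\alpha d)-h(x)\leq-4\nu\ln(1-\alpha)\leq(8\ln2)\,\nu\alpha\leq6\nu\alpha .
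\]
It remains to note that $\ln(1+\alpha r+\alpha\nu)\leq\ln(1+\alpha r)+\alpha\nu$.
\end{proof}

\begin{lemma}\label{lem:step}
Let \eqref{eq:S} hold and put $\eta_k=\min\{1/4,\sqrt{\tau_k/L}\}$. Then for every $\xi\in(0,G_k]$
\begin{equation}\label{eq:step}
\frac49\eta_k\leq h(x_k)-h(x_{k+1})+\frac{14\nu}{\xi}\bigl(f(x_k)-f(x_{k+1})+\tau_k\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_k=\|d_k\|_{x_k}+\nu\geq1$. By \eqref{eq:S}, every step size $\alpha\leq\eta_k/\rho_k$ passes the test \eqref{eq:test}. Either $\alpha_k=1/2$, or $2\alpha_k$ was rejected. In both cases
\begin{equation}\label{eq:long}
\alpha_k\rho_k\geq\eta_k/2 .
\end{equation}
Since $\ln(1+z)\geq8z/9$ on $[0,1/8]$, Lemma~\ref{lem:length} yields $\frac49\eta_k\leq h(x_k)-h(x_{k+1})+7\nu\alpha_k$. Finally, \eqref{eq:test} gives $\alpha_k\xi\leq\alpha_kG_k\leq2(f(x_k)-f(x_{k+1})+\tau_k)$.
\end{proof}

We can now state the main result.

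\begin{theorem}\label{th:main}
Let $f$ be $L$-smooth relative to $h$ or, more generally, let \eqref{eq:S} hold. Put
\[
P_N=3H+32\nu\Bigl(2+2\ln N+\ln_+\frac{G_0}L\Bigr)
\]
and let $N>4P_N$. Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
f(\hat x_N)-f^*\leq G(\hat x_N)\leq
\begin{cases}
\dfrac{LP_N^2}{N}, & \text{if }\tau_k=\dfrac{g_k}{k+1},\\[3mm]
\dfrac{LP_N^2}{N\ln N}, & \text{if }\tau_k=\dfrac{g_k\ln N}{N}.
\end{cases}
\end{equation}
The iterates do not depend on $(h,\nu,L)$, so the estimate holds for all admissible triples at once.
\end{theorem}

\begin{proof}
Put $g=G(\hat x_N)$. Since $P_N^2\geq\ln N\geq1$, we may assume that $g>L/N$. Then all $N$ iterations are performed and $g=g_{N-1}$.

For $1\leq K\leq N$, summation by parts gives
\[
\sum_{k=0}^{K-1}\frac{\Delta_k-\Delta_{k+1}}{g_k}
=\frac{\Delta_0}{g_0}+\sum_{k=1}^{K-1}\Delta_k\Bigl(\frac1{g_k}-\frac1{g_{k-1}}\Bigr)-\frac{\Delta_K}{g_{K-1}} .
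\]
A term of the last sum vanishes unless $g_k<g_{k-1}$. In that case $\Delta_k\leq G_k=g_k$, so the term is at most $1-g_k/g_{k-1}\leq\ln(g_{k-1}/g_k)$. Hence, for any choice of the slacks,
\begin{equation}\label{eq:abel}
\sum_{k=0}^{K-1}\frac{\Delta_k-\Delta_{k+1}}{g_k}\leq1+\ln\frac{G_0}{g_{K-1}} .
\end{equation}
For $K=N$ the right-hand side is at most $1+\ln N+\ln_+(G_0/L)$. Both rules in \eqref{eq:main} satisfy $\sum_{k<N}\tau_k/g_k\leq1+\ln N$. Summing \eqref{eq:step} with $\xi=g_k$, we obtain
\[
\sum_{k=0}^{N-1}\eta_k\leq\frac94\Bigl(H+14\nu\Bigl(2+2\ln N+\ln_+\frac{G_0}L\Bigr)\Bigr)\leq P_N .
\]
Let $\theta=1/N$ for the first rule and $\theta=(\ln N)/N$ for the second. Then $\tau_k\geq\theta g$ for all $k<N$, and therefore
\[
N\min\bigl\{1/4,\sqrt{\theta g/L}\bigr\}\leq P_N<N/4 .
\]
Thus $g\leq LP_N^2/(\theta N^2)$, which is \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:H}
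One geometric quantity bounds $H$ for all barriers. Suppose that
\begin{equation}\label{eq:sym}
x_0-(y-x_0)/\sigma\in Q\qquad\text{for all }y\in Q .
\end{equation}
Such a $\sigma>0$ exists for every $x_0\in\rint Q$, and $\sigma=\dim Q$ works for the centroid. Given $y\in\Qo$, let $s$ be the point in \eqref{eq:sym}. Then $x_0=y+\frac{\sigma}{1+\sigma}(s-y)$. By (B3), the derivative of $t\mapsto h(y+t(s-y))$ is at most $\nu/(1-t)$. Integrating, we get $H\leq\nu\ln(1+\sigma)$.
\end{remark}

Theorem~\ref{th:main} has a form in which no reference function appears. The classical curvature constant \cite{jaggi} controls $\ip{\nabla^2f(x)d}{d}$ for all $d$ with $x+d\in Q$. At the price of a factor depending on the dimension, it is enough to control those $d$ for which $x-d$ is feasible too. For example, $-\ln x$ on $(0,1]$ has infinite curvature constant, but satisfies the next condition with $C=1$.

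\begin{corollary}\label{cor:two}
Let $\dim Q=n\geq1$ and let $x_0$ satisfy \eqref{eq:sym}. Let $f$ be convex and of class $C^2$ on $\Qo=\rint Q$, and suppose that for some $C>0$
\[
\ip{\nabla^2f(x)d}{d}\leq C\qquad\text{whenever }x\in\rint Q\text{ and }x\pm d\in Q .
\]
Then Theorem~\ref{th:main} applies with $L=C$, $\nu=n$ and $H\leq n\ln(1+\sigma)$.
\end{corollary}

\begin{proof}
The universal barrier $h$ of $\rint Q$ is $n$-self-concordant \cite{ly}. By (B1), $\|d\|_x<1$ implies $x\pm d\in Q$. Hence $\nabla^2f\preceq C\nabla^2h$, which gives \eqref{eq:rel}.
\end{proof}

\begin{remark}
Each line search takes a logarithmic number of function values. Consider either rule of Theorem~\ref{th:main}, let $g_k>\eps$, and put $D=\max_{x,y\in Q}\|x-y\|_{x_0}$. We have $x_k=\pi x_0+(1-\pi)y$ with $y\in Q$ and $\pi=\prod_{j<k}(1-\alpha_j)$. By \eqref{eq:test} and \eqref{eq:abel},
\[
\ln\frac1\pi\leq2\sum_{j<k}\alpha_j\leq4\Bigl(2+\ln\frac{NG_0}{\eps}\Bigr).
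\]
If $\|v\|_{x_0}<\pi$, then $x_k\pm v\in\Omega$ by (B1). Adding \eqref{eq:point} for these two points gives $\|v\|_{x_k}\leq4\nu$. Hence $\|d_k\|_{x_k}\leq4\nu D/\pi$. By \eqref{eq:long}, the number of tests at iteration $k$ is
\[
\log_2\frac1{\alpha_k}\leq\log_2\frac{2\rho_k}{\eta_k}=O\Bigl(\ln\frac{2N\nu(1+D)(G_0+L)}{\eps}\Bigr).
\]
\end{remark}

\subsection{Removing the logarithm when the barrier is known}

Suppose that $h$, $\nu$ and $L$ are available. Put $f_\lambda=f+\lambda h$, $\lambda_0=\max\{L,G_0/\nu\}$ and $\lambda_j=2^{-j}\lambda_0$. At stage $j=0,1,\dots$ we set $\lambda=\lambda_j$ and apply Algorithm~\ref{alg} to $f_\lambda$ with the constant slack
\[
\tau=\frac{(7\lambda/32)^2}{L+\lambda}.
\]
The stage ends at the first iterate where the gap of $f_\lambda$ is at most $14\nu\lambda$, and the next stage starts from that point. We stop after the first stage with $15\nu\lambda_j\leq\eps$.

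Frank--Wolfe steps were combined with path following in \cite{dss}. There the barrier imposes additional constraints, so that $Q$ need not lie in $\cl\Omega$, and the complexity is of order $\eps^{-2}$. In our proof, the steps computed for $f_\lambda$ are charged to the function $f_{2\lambda}$ of the previous stage.

\begin{theorem}\label{th:known}
Let $f$ be $L$-smooth relative to $h$. The above procedure returns a point $x$ with $G(x)\leq\eps$ after
\[
O\Bigl(\frac{L\nu^2}\eps+H+\nu+\nu\ln_+\frac{G_0}{\nu L}\Bigr)
\]
gradient evaluations and linear minimizations. The implied constant is absolute.
\end{theorem}

\begin{proof}
At the end of a stage, (B3) gives for all $s\in Q$
\[
\ip{\nabla f(x)}{x-s}=\ip{\nabla f_\lambda(x)}{x-s}+\lambda\ip{\nabla h(x)}{s-x}\leq15\nu\lambda .
\]
So the output has the required accuracy.

The function $f_\lambda$ is $(L+\lambda)$-smooth relative to $h$. We apply Lemma~\ref{lem:step} to it with $\xi=14\nu\lambda$. Here $\eta_k=\eta:=\frac{7\lambda}{32(L+\lambda)}$ and $\tau/\lambda=\frac7{32}\eta$. Since $\frac49-\frac7{32}\geq\frac29$, every step of the stage satisfies
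\[
f_{2\lambda}(x_k)-f_{2\lambda}(x_{k+1})\geq\frac29\lambda\eta=\frac{7\lambda^2}{144(L+\lambda)} .
\]
At the start of stage $0$, the residual of $f_{2\lambda_0}$ is at most $G_0+2\lambda_0H\leq\lambda_0(\nu+2H)$. As $\lambda_0\geq L$, this stage has at most $42(\nu+2H)$ steps. At the start of stage $j\geq1$, the residual of $f_{2\lambda_j}=f_{\lambda_{j-1}}$ is at most its gap, hence at most $28\nu\lambda_j$. This stage has at most $576\nu(1+L/\lambda_j)$ steps.

If the last stage has number $J\geq1$, then $\lambda_J>\eps/(30\nu)$. Therefore
\[
\sum_{j=1}^J\frac L{\lambda_j}\leq\frac{60\nu L}\eps,\qquad
J=\log_2\frac{\lambda_0}L+\log_2\frac L{\lambda_J}\leq\log_2\frac{\lambda_0}L+\frac{30\nu L}\eps .
\]
Each stage makes one extra oracle call for its stopping test. Summing over the stages finishes the proof.
\end{proof}

\begin{remark}
The sparsity argument of \cite{jaggi} shows that the term $L\nu^2/\eps$ cannot be improved by methods that output a convex combination of $x_0$ and of vertices returned by the oracle. Let $\nu=2m$ and $N\geq m$. Let $Q$ be the unit simplex whose coordinates form $m$ blocks $z_1,\dots,z_m$ of size $8N$, and let $t_i$ be the sum of the entries of $z_i$. Take $f=Lh$, where
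\[
h=-\sum_{i=1}^m\ln\bigl(2t_i^2-\|z_i\|_2^2\bigr)=-\sum_{i=1}^m\ln(2t_i^2)-\sum_{i=1}^m\ln\Bigl(1-\frac{\|z_i\|_2^2}{2t_i^2}\Bigr)
\]
is a sum of $m$ Lorentz cone barriers. Let $x_0$ have one entry $1/m$ in each block. Then $H\leq\nu$ and $G_0=L\nu$. After $N$ oracle calls, the blocks of the output have $k_i$ nonzero entries with $\sum_ik_i\leq2N$. At such a point of $\Qo$,
\[
h\geq m\ln\frac{m^2}2+\sum_i\frac1{2k_i}\geq m\ln\frac{m^2}2+\frac{m^2}{4N}.
\]
At the barycenter, $h\leq m\ln\frac{m^2}2+\frac m{8N}$. So the error is at least $L\nu^2/(32N)$.
\end{remark}

\subsection{Linear convergence for relatively strongly convex problems}

In \cite{vs}, a linear rate is derived from an angle condition. For interior solutions, that condition is verified there with a constant proportional to the target accuracy. The rates in \cite{tpt} involve the Bregman diameter of $Q$. We need neither quantity.

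\begin{definition}
The function $f$ is $\mu$-strongly convex relative to $h$, where $\mu>0$, if
\[
f(y)\geq f(x)+\ip{\nabla f(x)}{y-x}+\mu V(y,x)\qquad\text{for all }x,y\in\Qo .
\]
\end{definition}

Such a function tends to $+\infty$ at $Q\setminus\Omega$, so it has a minimizer $x^*\in\Qo$. We assume that for some $\delta\in(0,1]$
\begin{equation}\label{eq:ball}
\{y\in\aff Q:\ \|y-x^*\|_{x^*}\leq\delta\}\subseteq Q .
\end{equation}
If $h$ is a barrier of $Q$ itself, that is, $\Omega\cap\aff Q=\rint Q$, then \eqref{eq:ball} holds with $\delta=1$ by (B1), however close $x^*$ is to the boundary. This is the case for the Burg entropy on a simplex.

\begin{theorem}\label{th:linear}
Let $f$ be $L$-smooth and $\mu$-strongly convex relative to $h$, with $\mu\leq L$, and let \eqref{eq:ball} hold. Run Algorithm~\ref{alg} with
\[
\tau_k=L\min\Bigl\{\frac14,\frac{g_k}{128L\nu}\Bigr\}^2 .
\]
Then for every $\eps\in(0,G_0]$ it finds a point with gap at most $\eps$ within
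\[
O\Bigl(\frac{L\nu}{\mu\delta^2}\Bigl(H+\nu\ln\frac{2G_0}\eps\Bigr)\Bigr)
\]
iterations. The implied constant is absolute.
\end{theorem}

\begin{proof}
Here $\eta_k=\min\{1/4,g_k/(128L\nu)\}$. For $\xi\in[g_k/2,g_k]$ we have $14\nu\tau_k/\xi\leq\frac7{32}\eta_k$, so Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:clean}
\frac29\eta_k\leq h(x_k)-h(x_{k+1})+\frac{14\nu}\xi(\Delta_k-\Delta_{k+1}).
\end{equation}

1) Iterations with $g_k>\max\{\eps,\mu\delta/8\}$. They form an initial segment, and each has $\eta_k\geq\mu\delta/(1024L\nu)$. We sum \eqref{eq:clean} with $\xi=g_k$ and use \eqref{eq:abel}. This shows that their number is $O\bigl(\frac{L\nu}{\mu\delta}(H+\nu\ln\frac{2G_0}\eps)\bigr)$.

2) The remaining iterations with $g_k>\eps$. We divide them into phases $\xi<g_k\leq2\xi$, where $\xi=2^{-j}\min\{G_0,\mu\delta/8\}$ and $j\geq1$. At most $\log_2(2G_0/\eps)$ phases are nonempty. Fix one of them and put $\lambda=\xi/(14\nu)$. Its first iterate $x$ satisfies $G(x)\leq2\xi\leq\mu\delta/8$. We claim that
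\begin{equation}\label{eq:claim}
f_\lambda(x)-\inf_{\Qo}f_\lambda\leq\frac{13\xi^2}{\mu\delta^2}.
\end{equation}

By the optimality of $x^*$, strong convexity and (B2),
\begin{equation}\label{eq:growth}
f(y)-f^*\geq\mu\,\omega(\|y-x^*\|_{x^*})\qquad\text{for all }y\in\Qo .
\end{equation}
Also $h(y)-h(x^*)\geq-\sqrt\nu\,\|y-x^*\|_{x^*}$ by convexity. Since $\lambda\sqrt\nu/\mu\leq1/2$, we get
\begin{equation}\label{eq:below}
f_\lambda(y)-f_\lambda(x^*)\geq-\mu\,\omega_*\Bigl(\frac{\lambda\sqrt\nu}\mu\Bigr)\geq-\frac{\lambda^2\nu}\mu\geq-\frac{\xi^2}{196\mu}.
\end{equation}
This proves \eqref{eq:claim} if $x=x^*$. Otherwise $r=\|x-x^*\|_{x^*}$ is positive, because the set in \eqref{eq:ball} is bounded. The point $x^*-\delta(x-x^*)/r$ lies in $Q$, so
\[
2\xi\geq G(x)\geq\Bigl(1+\frac\delta r\Bigr)\ip{\nabla f(x)}{x-x^*}\geq\frac\delta r\bigl(f(x)-f^*\bigr).
\]
Together with \eqref{eq:growth}, this gives $r/(1+r)\leq4\xi/(\mu\delta)\leq1/4$. Hence $r\leq1/3$ and $r\leq6\xi/(\mu\delta)$. Using (B1), we obtain
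\[
f(x)-f^*\leq\frac{12\xi^2}{\mu\delta^2},\qquad
\lambda\bigl(h(x)-h(x^*)\bigr)\leq\lambda(\sqrt\nu\,r+r^2)\leq2\lambda\nu r\leq\frac{6\xi^2}{7\mu\delta}.
\]
These two bounds and \eqref{eq:below} imply \eqref{eq:claim}.

By \eqref{eq:clean}, each iteration of the phase decreases $f_\lambda$ by at least $\frac29\lambda\eta_k\geq\frac29\cdot\frac{\xi}{14\nu}\cdot\frac{\xi}{128L\nu}$. By \eqref{eq:claim}, the phase has $O(L\nu^2/(\mu\delta^2))$ iterations. Adding the counts from 1) and 2) gives the result.
\end{proof}

\subsection{Lower bounds for the classical step sizes}

We now show that the usual step sizes do not attain the rate of Theorem~\ref{th:main}. Fix $c\in(0,1/2]$. Call a step $x_+=x+\alpha d$ with $\alpha\in[0,1]$ \emph{cautious} if
\begin{equation}\label{eq:cautious}
f(x_+)\leq f(x)-c\,\alpha G(x)\qquad\text{or}\qquad\ip{\nabla f(x_+)}{d}\leq0 .
\end{equation}
Armijo steps satisfy the first inequality. So do, with $c=1/2$, the short step and the adaptive step of \cite{vs}. Exact line search satisfies the second inequality. By convexity, a cautious step remains cautious when it is shortened.

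\begin{theorem}\label{th:lower}
Consider the Frank--Wolfe method with an oracle that returns vertices. In each of the following cases there is an instance, depending on $N$, with a convex $f\in C^1(Q)$ that is $26$-smooth relative to $h$, with $H=0$ and $G_0\leq2$, and with the stated property.
\begin{enumerate}
\item[(a)] For $N\geq211/c^3$: $Q$ is the unit simplex in $\mathbb R^4$, $h$ is the Burg entropy, and every sequence of cautious steps has $\min_{k\leq N}\Delta_k\geq\frac1{62}\sqrt{c/N}$.
\item[(b)] For $N\geq32$: $Q$ is a simplex, $\nu=2$, and the steps $\alpha_k=2/(k+2)$ give $\min_{k\leq N}\Delta_k\geq\frac1{16}N^{-4/5}$.
\end{enumerate}
\end{theorem}

On all these instances, Theorem~\ref{th:main} gives the error $O(\ln N/N)$ with an absolute constant. Part (a) builds on Nesterov's example \cite{nesmodel} of the failure of the method along a nonsmooth ridge. We smooth such a ridge and place its narrow part near the boundary.

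\begin{proof}
For a vector $v$ and $a>0$, let
\[
\Psi(v,a)=\max_{\|y\|_2\leq1}\Bigl\{\ip yv+\frac a2(1-\|y\|_2^2)\Bigr\}=
\begin{cases}\frac{\|v\|_2^2}{2a}+\frac a2,&\|v\|_2\leq a,\\ \|v\|_2,&\|v\|_2\geq a.\end{cases}
\]
For parameters $M,T\in(0,1]$ put
\[
\psi(v,t)=M\,\Psi(v,a(t)),\qquad a(t)=M\bigl(T^2+(t-T)_+^2\bigr).
\]
The function $\psi$ is convex, of class $C^1$, nondecreasing in $t$, and piecewise $C^2$ along every line. For $0<t\leq1$ we have $a\geq Mt^2/2$, $|a'|\leq2$ and $a''\leq2$. In the region $\|v\|_2\leq a$, the second derivative of $\psi$ in a direction $(\dot v,\dot t)$ equals
\[
\frac Ma\Bigl\|\dot v-\frac{a'\dot t}{a}v\Bigr\|_2^2+\frac M2\Bigl(1-\frac{\|v\|_2^2}{a^2}\Bigr)a''\dot t^2 .
\]
In the other region it is at most $M\|\dot v\|_2^2/a$. In both regions,
\begin{equation}\label{eq:psi}
\ddot\psi\leq\frac{2(\|\dot v\|_2+2|\dot t|)^2+\dot t^2}{t^2}.
\end{equation}

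\emph{Part (a).} In this part, $x_1,\dots,x_4$ denote coordinates and $e_1,\dots,e_4$ the vertices. Put
\[
\eps=\sqrt{\frac c{240N}}\leq\frac{c^2}{225},\qquad M=\sqrt\eps,\qquad T=8\eps,\qquad w=\frac{5\eps T^2}c=\frac{4\eps}{3N}.
\]
With $u=x_1-x_2$, $t=x_1+x_2$ and $z=x_4+\eps t$, define
\[
f(x)=\psi(u,t)+p(z)-\eps t,\qquad p(z)=\int_0^z\min\Bigl\{2,\frac{(y-\eps)_+}\eps\Bigr\}\,dy .
\]
For the Burg entropy, $|d_i|\leq x_i\|d\|_x$. So in a direction $d$ we have $|\dot u|,|\dot t|\leq t\|d\|_x$ and $|\dot z|\leq z\|d\|_x$. Since $z^2p''(z)\leq9\eps\leq1$, inequality \eqref{eq:psi} shows that $f$ is $20$-smooth relative to $h$. Also $f^*\leq f((e_1+e_2)/2)\leq-\eps/2$. The partial derivatives are
\[
\partial_{1,2}f=\pm\partial_u\psi+\partial_t\psi+\eps(p'(z)-1),\qquad\partial_3f=0,\qquad\partial_4f=p'(z).
\]
We start at the barycenter, where $H=0$ and $G_0\leq1/2+\eps$.

Suppose that $x_1=x_2=x_4$ and $z>2\eps$, as is the case at the start. Then all partial derivatives other than $\partial_3f$ are positive. The oracle returns $e_3$, and the equalities persist. At such points $p(z)\geq z-3\eps/2\geq z/4\geq\eps t$, so $f\geq0$ and the error is at least $\eps/2$.

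At the first iterate with $z\leq2\eps$, if there is one, we have $u=0$, $x_4\leq2\eps$ and $t\leq4\eps$. We show by induction that after $j\leq N$ further steps
\begin{equation}\label{eq:inv}
x_4\leq2\eps,\qquad|u|\leq w,\qquad t\leq4\eps+2jw .
\end{equation}
Let \eqref{eq:inv} hold for some $j<N$. Then $t+3w\leq T$. Moreover $3w\leq MT^2$, so $\psi=u^2/(2T^2)+\mathrm{const}$ on the set $Z=\{t\leq T,\ |u|\leq3w\}$.

The oracle does not return $e_4$. Indeed, if $p'(z)>0$, then $\partial_4f>\partial_3f$. If $p'(z)=0$, then $\min\{\partial_1f,\partial_2f\}<0=\partial_4f$. A step towards $e_3$ multiplies $x_4$, $u$ and $t$ by $1-\alpha$ and preserves \eqref{eq:inv}.

By symmetry, it remains to consider a step towards $e_1$. In this case $u\leq0$. The step does not increase $x_4$, increases $u$ by $\beta=\alpha(1-u)\geq\alpha$, and increases $t$ by at most $\beta$. We have
\[
\alpha G(x)=\frac{|u|\beta}{T^2}+\alpha\bigl(p'(z)x_4+\eps(1-p'(z))(1-t)\bigr)\leq\frac{|u|\beta}{T^2}+5\eps\beta=\frac{\beta(|u|+cw)}{T^2}.
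\]
Assume first that $\beta\leq3w$, so that the whole step lies in $Z$. Since $f-\psi$ is convex,
\[
f(x_+)-f(x)+\alpha G(x)\geq\frac{\beta^2}{2T^2},\qquad\alpha\ip{\nabla f(x_+)}d+\alpha G(x)\geq\frac{\beta^2}{T^2}.
\]
Either inequality in \eqref{eq:cautious} now implies $\beta^2/(2T^2)\leq(1-c)\alpha G(x)$. Thus $\beta\leq2(1-c)(|u|+cw)$, and the new value of $u$ is
\[
\beta-|u|\leq(1-2c)|u|+2cw\leq w .
\]
In particular $\beta\leq2w$, and \eqref{eq:inv} holds for $j+1$. The case $\beta>3w$ is impossible, since shortening the step would give a cautious step with $\beta=3w$, contrary to what we have just shown.

By \eqref{eq:inv}, all these iterates have $t\leq T$. Hence $f\geq-\eps T$, and the error is at least $\eps/4\geq\frac1{62}\sqrt{c/N}$.

\emph{Part (b).} Put $M=1$, $T=N^{-2/5}/4\leq1/16$ and $n=\lceil T^{-2}\rceil$. For $x\in\mathbb R^n$, let $t$ be the sum of its coordinates. Take
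\[
Q=\{x\geq0:\ t\leq1\},\qquad h(x)=-\ln(2t^2-\|x\|_2^2),\qquad f(x)=\psi(x,t)+\frac{(T-t)_+^2}{2T},
\]
with $\Omega=\{\sqrt2\,t>\|x\|_2\}$ and $x_0=(1/n,\dots,1/n)$. If $\|d\|_x<1$, then (B1) gives $\sqrt2\,(t\pm\dot t)>\|x\pm d\|_2$. By homogeneity, $|\dot t|\leq t\|d\|_x$ and $\|d\|_2\leq\sqrt2\,t\|d\|_x$ for all $d$. By \eqref{eq:psi}, $f$ is smooth relative to $h$ with constant $2(\sqrt2+2)^2+2<26$. Clearly $H=0$. The entries of $\nabla f(x_0)$ lie in $[0,2]$, so $G_0\leq2$. Moreover $f^*\leq f(Tx_0)\leq T^2$. It suffices to prove that $f(x_k)\geq2T^2$ for all $k\leq N$.

We have $f(x_0)\geq a(1)/2\geq1/4$. For $k\geq1$, the iterate is $x_k=\sum_{j=1}^kw_js_{j-1}$ with $w_j=\frac{2j}{k(k+1)}$. If $t<T/2$ at $x_k$, then $f(x_k)\geq T/8\geq2T^2$. Otherwise the nonzero vertices in this sum have total weight at least $T/2$. Let $\bar w=\sqrt T/(2N)$. At most $\bar wN^2$ of the weights are at most $\bar w$, and their sum is at most $\bar w^2N^2=T/4$. The nonzero vertices are coordinate vectors, so
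\[
\|x_k\|_2^2\geq\sum_{j:\,s_{j-1}\neq0}w_j^2\geq\frac{\bar wT}4=4T^4 .
\]
Hence $f(x_k)\geq\|x_k\|_2\geq2T^2$.
\end{proof}

\section{Examples}\label{sec:examples}

For the following problems, condition \eqref{eq:S} holds with a constant $L$ proportional to $1/\nu$. The estimate of Theorem~\ref{th:main} then becomes nearly linear in $\nu$.

\subsection{Poisson inverse problem and D-optimal design}

\begin{lemma}\label{lem:log}
Let $f(x)=\ell(x)-\sum_jb_j\ln\det A_j(x)$, where $\ell$ is affine, $b_j>0$, and $A_j(x)$ are symmetric matrices of order $m_j$ that are affine in $x$ and positive definite on $\Omega$. Put $B=\sum_jb_jm_j$ and $R=\max_Q\ell-\min_Q\ell$. Then \eqref{eq:S} holds with $L=(2B+R)/(4\nu)$.
\end{lemma}

\begin{proof}
Let $r=\|d\|_x$, and let $u_{ji}$ be the eigenvalues of $A_j(x)^{-1/2}(A_j(s)-A_j(x))A_j(x)^{-1/2}$. Then $u_{ji}\geq-1$ because $A_j(s)\succeq0$, and $|u_{ji}|\leq r$ by (B1). Hence $u_{ji}^2\leq r(u_{ji}+2)$. Also $\sum_{j,i}b_ju_{ji}=G(x)+\ell(s)-\ell(x)\leq G(x)+R$. For $\alpha\rho\leq1/4$ we have $|\alpha u_{ji}|\leq1/4$, and so
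\[
f(x+\alpha d)-f(x)+\alpha G(x)=\sum_{j,i}b_j\bigl(\alpha u_{ji}-\ln(1+\alpha u_{ji})\bigr)\leq\alpha^2\sum_{j,i}b_ju_{ji}^2\leq\alpha^2r\bigl(G(x)+R+2B\bigr).
\]
It remains to use $\alpha r\leq1/4$ and $4\nu r\leq\rho^2$.
\end{proof}

Let $x_0$ satisfy \eqref{eq:sym}. Then $u_{ji}\leq\sigma$ at $x_0$, so $G_0\leq R+\sigma B$. By Theorem~\ref{th:main} and Remark~\ref{rem:H}, Algorithm~\ref{alg} reaches a gap $\eps\leq B+R$ in
\begin{equation}\label{eq:poisson}
O\Bigl(\frac{\nu(B+R)}\eps\,\ln^2\frac{2\nu(1+\sigma)(B+R)}\eps\Bigr)
\end{equation}
iterations.

Consider the Poisson problem $f(x)=D_{\mathrm{KL}}(b,Ax)$ with $b\in\mathbb R^m_{++}$, where $Ax>0$ on $\rint Q$. Here $B=\|b\|_1$ and $\ell(x)=\sum_j(Ax)_j+\mathrm{const}$. We may use either the universal barrier of $Q$ or the barrier $-\sum_j\ln(Ax)_j$. So \eqref{eq:poisson} holds with $\nu=\min\{\dim Q,m\}$. The result of \cite{zf} applies after dividing $f$ by $b_{\min}=\min_jb_j$, and its leading term is
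\[
\frac{(B+R)^2}{b_{\min}\,\eps}\geq\frac{m(B+R)}\eps .
\]
Up to the logarithmic factor, \eqref{eq:poisson} is never larger than this term, and it does not depend on $b_{\min}$.

In maximum likelihood quantum state tomography, $Q$ is the set of $q\times q$ density matrices and $f(X)=-\sum_{j=1}^mb_j\ln\tr(E_jX)$, with nonzero $E_j\succeq0$ and $\sum_jb_j=1$. Take $h=-\ln\det$ and $X_0=I/q$, so that $\nu=q$ and $\sigma\leq q$. We get $O(q/\eps)$ extreme eigenvector computations up to logarithms, for any number $m$ of outcomes. The leading term in \cite{zf} is at least $m/\eps$.

For D-optimal design with matrices of order $m$, the choice $h=f$ gives $\nu=B=m$ and $R=0$. This recovers the term $m^2/\eps$ of \cite{kh,zf} up to logarithms.

\subsection{Relative entropy of entanglement}

Let $Q$ be a convex compact set of $q\times q$ density matrices that contains $X_0=I/q$. Let $W$ be a density matrix and $f(X)=\tr W(\ln W-\ln X)$. If $Q$ is the set of separable states, then $f^*$ is the relative entropy of entanglement of $W$.

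\begin{lemma}
For $h=-\ln\det$ and $\nu=q$, this function satisfies \eqref{eq:S} with $L=1/q$.
\end{lemma}

\begin{proof}
Let $D$ be the Frank--Wolfe direction at $X$. Put $r=\|D\|_X$, $X_t=X+tD$, $\varphi(t)=f(X_t)$ and $K=(X_t+\lambda I)^{-1}$. The integral representation of the matrix logarithm gives
\[
\varphi'(t)=-\int_0^\infty\tr(WKDK)\,d\lambda,\qquad\varphi''(t)=2\int_0^\infty\tr(WKDKDK)\,d\lambda\geq0 .
\]
The eigenvalues $u$ of $X^{-1/2}DX^{-1/2}$ satisfy $u\geq-1$ and $|u|\leq r$. The eigenvalues of $U=X_t^{-1/2}DX_t^{-1/2}$ are $u/(1+tu)$. For $0\leq t\leq1/(4\rho)$ they are at least $-4/3$, and at most $4r/3$ in absolute value. So $U^2\preceq\frac{4r}3(U+\frac83I)$, and
\[
DKD\preceq DX_t^{-1}D\preceq\frac{4r}3\Bigl(D+\frac83X_t\Bigr).
\]
Since $\int_0^\infty KX_tK\,d\lambda=I$ and $-\varphi'(t)\leq G(X)$, we obtain $\varphi''(t)\leq\frac{8r}3\bigl(G(X)+\frac83\bigr)$. For $\alpha\rho\leq1/4$ it follows that
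\[
\varphi(\alpha)-\varphi(0)+\alpha G(X)\leq\frac43\alpha^2r\Bigl(G(X)+\frac83\Bigr)\leq\frac{\alpha G(X)}3+\frac{8(\alpha\rho)^2}{9q}.\qedhere
\]
\end{proof}

Here $H=0$ and $G_0\leq q$. So the second rule of Theorem~\ref{th:main} gives the error $O(q\ln N/N)$ as soon as $N>4P_N$, with no assumption on the eigenvalues of $W$ or of the solution. This estimate counts linear minimizations over $Q$ and says nothing about the cost of each of them.

\section{Conclusion}

For convex problems that are smooth relative to a self-concordant barrier whose closed domain contains the feasible set, the Frank--Wolfe method converges at the rate $1/N$ up to logarithms. It needs neither triangle scaling nor a bounded divergence, and it does not have to know the barrier. It is enough to add a slack to the Armijo test. Without the slack, the worst-case error is at least of order $N^{-1/2}$, already for the Burg entropy in four variables. We do not know whether the logarithm in Theorem~\ref{th:main} can be removed without access to the barrier, or whether the estimate of Theorem~\ref{th:linear} can be attained without knowing $L$ and $\nu$.

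\begin{thebibliography}{99}

\bibitem{bbt} H.~H. Bauschke, J.~Bolte, M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.} 42 (2017), 330--348.

\bibitem{lfn} H.~Lu, R.~M. Freund, Yu.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.} 28 (2018), 333--354.

\bibitem{vs} A.~A. Vyguzov, F.~S. Stonyakin. Adaptive variant of Frank--Wolfe method for relative smooth convex optimization problems. arXiv:2405.12948.

\bibitem{hrx} F.~Hanzely, P.~Richt\'arik, L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. \emph{Comput. Optim. Appl.} 79 (2021), 405--440.

\bibitem{vs2} A.~A. Vyguzov, F.~S. Stonyakin. A fully adaptive Frank--Wolfe algorithm for relatively smooth problems and its application to centralized distributed optimization. arXiv:2507.05669.

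\bibitem{tpt} S.~Takahashi, S.~Pokutta, A.~Takeda. Fast Frank--Wolfe algorithms with adaptive Bregman step-size for weakly convex functions. arXiv:2504.04330.

\bibitem{zf} R.~Zhao, R.~M. Freund. Analysis of the Frank--Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. \emph{Math. Program.} 199 (2023), 123--163.

\bibitem{kh} L.~G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.} 21 (1996), 307--320.

\bibitem{odor} G.~Odor, Y.-H. Li, A.~Yurtsever, Y.-P. Hsieh, Q.~Tran-Dinh, M.~El Halabi, V.~Cevher. Frank--Wolfe works for non-Lipschitz continuous gradient objectives: scalable Poisson phase retrieval. arXiv:1602.00724.

\bibitem{dvu} P.~Dvurechensky, K.~Safin, S.~Shtern, M.~Staudigl. Generalized self-concordant analysis of Frank--Wolfe algorithms. arXiv:2010.01009.

\bibitem{cbp} A.~Carderera, M.~Besan\c{c}on, S.~Pokutta. Simple steps are all you need: Frank--Wolfe and generalized self-concordant functions. \emph{NeurIPS}, 2021.

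\bibitem{dmt} A.~De Marchi, Y.~Malitsky, A.~B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834.

\bibitem{lf} D.-H. Li, M.~Fukushima. A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. \emph{Optim. Methods Softw.} 13 (2000), 181--201.

\bibitem{nesuniv} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.} 152 (2015), 381--404.

\bibitem{kar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica} 4 (1984), 373--395.

\bibitem{nn} Yu.~Nesterov, A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{nesbook} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. 2nd ed., Springer, 2018.

\bibitem{jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.

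\bibitem{ly} Y.~T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. \emph{Math. Oper. Res.} 46 (2021), 1129--1148.

\bibitem{dss} P.~Dvurechensky, S.~Shtern, M.~Staudigl. A conditional gradient homotopy method with applications to semidefinite programming. arXiv:2207.03101.

\bibitem{nesmodel} Yu.~Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.} 171 (2018), 311--330.

\end{thebibliography}

\end{document}
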